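# Robust Containment of Heterogeneous Multi-Agent Systems under Switching Topologies: Solvability and Least Order of Linear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far robust consensus tracking under switching topologies extends from one leader to several. The leaders share a neutrally stable model and transmit only their outputs. The control laws are linear, time-invariant and diffusively coupled. The graphs are connected, have undirected follower links, and include a handover between leaders. Under the usual transmission zero condition and for any dwell time, the containment error can be made an arbitrarily small fraction $\varepsilon$ of the leaders' spread if and only if no follower blocks certain integer combinations of the leader frequencies. Controllers of order $O(\varepsilon^{-d})$ then suffice, where $d$ is the rank of an explicit group of frequencies. This order is also necessary when the frequencies are badly approximable and some follower has a closed right half-plane zero that blocks an output direction of the leaders.

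## 1 Introduction

Output regulation theory gives a standard way to make heterogeneous agents follow a leader. Each follower estimates the leader's state with a distributed observer and tracks the estimate with a local regulator [2, 3]. Tang [1] showed that this scheme tolerates small parameter errors and switching among connected graphs, even when only the leader's output is transmitted. The followers must satisfy the transmission zero condition at the leader's eigenvalues, but they may be non-square or non-minimum phase. The controller order is fixed by the dimensions of the agents. Two extensions were left open in [1]: more general graphs, on which there is recent progress [4], and multiple leaders.

With several leaders the goal is containment, meaning that every follower output approaches the convex hull of the leader outputs. On fixed graphs this has been solved for heterogeneous linear agents [5, 6, 7]. Under switching it has been solved for integrators with stationary leaders [8, 9]. The closest negative result we know is due to Cao, Ren and Egerstedt [9], who gave counterexamples for integrators that follow moving leaders in several dimensions without velocity measurements. Recent work on leaders with undisclosed dynamics assumes stable zero dynamics [10]. To our knowledge, it has not been determined which linear followers can be accurately contained under switching, or at what controller order.

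We address both questions for linear time-invariant laws and neutrally stable leaders. We keep the assumptions of [1] and suppose that the switching can hand the network over from one leader to another. The results hold for every dwell time, however long.

- We give a necessary and sufficient condition for arbitrarily accurate containment (Theorem 1). For scalar sums of sinusoids with rationally independent frequencies, it excludes follower zeros at all odd integer combinations of those frequencies.
- Under this condition, relative error $\varepsilon$ is achieved with order $O(\varepsilon^{-d})$. In the scalar case just described, $d$ is the number of sinusoids. Right-invertible minimum-phase followers need only bounded order. A single blocking zero in the closed right half-plane forces order $\Omega(\varepsilon^{-d})$ for badly approximable frequencies (Theorem 2).

In particular, the agents simulated in [1] need order $\Theta(1/\varepsilon)$ once a second leader can take over.

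Section 2 states the problem and Section 3 proves the two theorems. Section 4 works out examples, including one whose optimal error is exactly $1/4$. Section 5 concludes.

Notations: We write $\iota=\sqrt{-1}$, $\mathrm{co}$ for the convex hull, $X^+$ for the Moore–Penrose inverse, and $\deg Q$ for the McMillan degree. The $L^1$ norm is $\|\cdot\|_1$, and $1_U$ is the indicator of $U$. The positive constants $c,C$, and those implied by $O(\cdot)$, may change from line to line. They may depend on the nominal agents, the graphs and the dwell time, but not on $\varepsilon$ or on the control law under study.

## 2 Problem Formulation

The $N$ followers are those of [1]:
$$\dot x_i=A_i(w)x_i+B_i(w)u_i,\qquad y_i=C_i(w)x_i+D_i(w)u_i, \tag{1}$$
with $x_i\in\mathbb R^{n_i}$, $u_i\in\mathbb R^{p_i}$ and $y_i\in\mathbb R^q$. The vector $w$ collects additive perturbations of all matrix entries. The nominal systems $(A_i,B_i,C_i,D_i)$ are controllable and observable.

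There are $M\ge2$ leaders
$$\dot v_k=Sv_k,\qquad r_k=Fv_k,\qquad v_k\in\mathbb R^m, \tag{2}$$
with $(F,S)$ observable and $S^T=-S$. Every matrix with semisimple imaginary eigenvalues is skew-symmetric in suitable coordinates. The spread $\Delta=\max_{k,l}|v_k-v_l|$ is constant in time.

A signal $\sigma(t)$ with dwell time $\tau_0>0$ switches among finitely many graphs $\mathcal G_p$. The weights between followers are $a_{ij}\ge0$, and the weight from leader $k$ to follower $i$ is $b_{ik}\ge0$. Let $\mathcal B_p=[b_{ik}]$, and let $H_p$ be the follower Laplacian plus $\mathrm{diag}(\mathcal B_p\mathbf 1)$. Thus $H_p\mathbf 1=\mathcal B_p\mathbf 1$.

The first two assumptions correspond to those of [1].

**Assumption 1.** In each graph, the links between followers are undirected and every follower can be reached from some leader.

Each $H_p$ is then symmetric positive definite.

**Assumption 2.** For every $i$ and every eigenvalue $s$ of $S$,
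$$\operatorname{rank}\begin{bmatrix}A_i-sI&B_i\\C_i&D_i\end{bmatrix}=n_i+q. \tag{3}$$

The third is used only for the lower bounds.

**Assumption 3 (handover).** Two graphs $\mathcal G_1,\mathcal G_2$ have the same follower links, and $\mathcal B_1=b\pi_1^T$, $\mathcal B_2=b\pi_2^T$ for some $b\in\mathbb R^N$ and distinct probability vectors $\pi_1,\pi_2\in\mathbb R^M$.

**Remark 1.** Assumption 3 holds if two leaders take turns as the root of one graph of [1]. Some such assumption is needed. If $H_p^{-1}\mathcal B_p$ is independent of $p$, the observers of [1] converge to fixed convex combinations of the $v_k$, and containment is exact.

We consider all control laws
$$\begin{aligned}\dot\psi_i&=\mathsf A_i\,\mathrm{col}(\psi_i,x_i,y_i,z_{vi}),& u_i&=\mathsf K_i\,\mathrm{col}(\psi_i,x_i,y_i,z_{vi}),\\ z_i&=\mathsf M_i\,\mathrm{col}(\psi_i,x_i,y_i),& z_{vi}&=\sum_ja_{ij}(t)(z_i-z_j)+\sum_kb_{ik}(t)(z_i-\mathsf E r_k),\end{aligned} \tag{4}$$
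with constant real matrices and messages $z_i$ of any common dimension. The *order* of the law is $\sum_i\dim\psi_i$. It is an output feedback law if it does not use $x_i$. Both laws of [1] have the form (4).

*A law (4) achieves robust $\varepsilon$-containment if the following holds for all $w$ in some neighborhood $W$ of $0$. For each fixed graph, the closed loop is well posed, and it is asymptotically stable when all $v_k=0$. For every admissible switching signal and all initial states,*
$$\limsup_{t\to\infty}\operatorname{dist}\big(y_i(t),\mathrm{co}\{r_1(t),\dots,r_M(t)\}\big)\le\varepsilon\Delta,\qquad i=1,\dots,N. \tag{5}$$

When the leaders coincide, (5) is the exact tracking required in [1]. Let $n^*(\varepsilon)$ be the least order of such a law, with $n^*(\varepsilon)=\infty$ if there is none.

Fix an orthonormal basis $e_1,\dots,e_m$ of $\mathbb C^m$ with $Se_j=\iota\nu_je_j$, and put $f_j=Fe_j\neq0$. A *circuit* is a minimal index set $J$ for which $(f_j)_{j\in J}$ is linearly dependent. Let $\Lambda\subset\mathbb R$ be the additive group generated by the differences $\nu_j-\nu_l$ with $j,l$ in a common circuit. Let $d$ be its rank and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$ a basis. By observability, $d=0$ exactly when $F$ is injective.

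The output amplitudes that follower $i$ can produce at $s\in\mathbb C$ form the subspace
$$\mathcal R_i(s)=\{C_ix+D_iu:\ (sI-A_i)x=B_iu\}\subset\mathbb C^q .$$
By controllability, $\mathcal R_i(s)=\mathbb C^q$ is equivalent to (3). The solvability condition will be
$$f_j\in\mathcal R_i\big(\iota(\nu_j+\lambda)\big)\qquad\text{for all } i,\ j\text{ and }\lambda\in\Lambda. \tag{6}$$

**Remark 2.** If $q=1$, every pair of indices is a circuit. Suppose the frequencies are $\pm\omega_1,\dots,\pm\omega_d$, with the $\omega_l$ rationally independent. Then (6) excludes zeros at $\iota\sum_l\kappa_l\omega_l$ for all integer vectors $\kappa$ with odd sum. Similar conditions arise in nonlinear output regulation [11], where the plant generates harmonics. Here all agents and controllers are linear.

## 3 Main Results

We first construct controllers by placing a filter between the observer and the regulator of [1]. We then derive constraints that every law (4) must obey.

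By observability, there is $P>0$ with $PS+S^TP-2F^TF<0$. We use the observer of [1] with a normalized gain, and take $\mathsf E=I$:
$$\dot\eta_i=S\eta_i-\mu Lz_{vi},\qquad z_i=F\eta_i,\qquad L=P^{-1}F^T(FP^{-1}F^T)^+ . \tag{7}$$

**Lemma 1.** *Let Assumption 1 hold and let $\mu$ be large. Then (7) is exponentially stable when all $v_k=0$. For every switching signal and initial state, there are continuous functions $\hat v_i(t)\in\mathrm{co}\{v_k(t)\}$ with $\limsup_{t\to\infty}|z_i-F\hat v_i|\le C\mu^{-1/4}\Delta$. Neither $C$ nor the threshold for $\mu$ depends on $\tau_0$.*

**Proof:** Let $\dot\Theta=-\mu H_\sigma\Theta+\mu\mathcal B_\sigma$ with $\Theta(0)$ row-stochastic. Since $-H_p$ has nonnegative off-diagonal entries and $H_p\mathbf 1=\mathcal B_p\mathbf 1$, the matrix $\Theta(t)$ stays row-stochastic. Put $\hat v_i=\sum_k\Theta_{ik}v_k$.

The matrix $\Pi=LF$ is the $P$-orthogonal projection with kernel $\ker F$. Following the usual high-gain splitting, set
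$$\alpha_i=\Pi(\eta_i-\hat v_i),\qquad \beta_i=(I-\Pi)(\eta_i-v_1).$$
Then $z_i-F\hat v_i=F\alpha_i$, and
$$\dot\alpha=-\mu(H_\sigma\otimes I)\alpha+(I\otimes\Pi S)(\eta-\hat v),\qquad \dot\beta_i=(I-\Pi)S(\eta_i-v_1).$$
Both $\eta_i-\hat v_i$ and $\eta_i-v_1$ equal $\alpha_i+\beta_i+O(\Delta)$. Since $F\beta_i=0$,
$$2\beta_i^TP(I-\Pi)S\beta_i=\beta_i^T(PS+S^TP-2F^TF)\beta_i\le-c|\beta_i|^2 .$$
For $\mu\ge1$, the function $V=\sum_i(\mu^{1/2}\alpha_i^TP\alpha_i+\beta_i^TP\beta_i)$ therefore satisfies
$$\dot V\le-c\mu^{3/2}|\alpha|^2-c|\beta|^2+C\mu^{1/2}|\alpha|(|\alpha|+|\beta|+\Delta)+C|\beta|\Delta .$$
For large $\mu$, Young's inequality gives $\dot V\le-cV+C\Delta^2$ with constants independent of $\mu$. Both claims follow. ∎

Next we add two inputs $\hat y_i,\hat u_i$ to the output feedback regulator of [1]:
$$\begin{aligned}u_i&=K_{1i}\zeta_i+K_{2i}\xi_i+\hat u_i,\\ \dot\zeta_i&=A_i\zeta_i+B_iu_i+K_{3i}(y_i-C_i\zeta_i-D_iu_i),\\ \dot\xi_i&=G_1\xi_i+G_2(y_i-\hat y_i).\end{aligned} \tag{8}$$
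Here $(G_1,G_2)$ consists of $q$ copies of a controllable single-input pair whose characteristic polynomial is the minimal polynomial of $S$. Under Assumption 2, the gains can be chosen so that the loop (1), (8) is Hurwitz for small $w$ [1, proof of Theorem 2]. Fix such gains.

Let $\Phi_{i,w}(s)$ be the transfer matrix from $\mathrm{col}(\hat y_i,\hat u_i)$ to $y_i$. Then
$$\Phi_{i,w}(\iota\nu_j)=[\,I_q\ \ 0\,],\qquad \operatorname{im}\Phi_{i,0}(s)\supset\mathcal R_i(s)\quad(\operatorname{Re}s\ge0). \tag{9}$$
For the first relation, multiply the amplitude equation $(\iota\nu_jI-G_1)\xi=G_2(y-\hat y)$ by a left eigenvector of each copy to get $y=\hat y$. For the second, let $(x,u,y)$ be plant amplitudes at $s$. They extend to a solution of (8) with $\zeta=x$, $\xi=0$, $\hat y=y$ and $\hat u=u-K_{1i}x$.

For an integrable real $q\times q$ kernel $T$, define
$$\rho(T)=\sup_{\mathcal V,g}\operatorname{dist}\Big(\int_0^\infty T(\tau)Fe^{-S\tau}g(\tau)\,d\tau,\ F\mathcal V\Big),\qquad E(T)=F-\int_0^\infty T(\tau)Fe^{-S\tau}d\tau . \tag{10}$$
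The supremum is over compact convex sets $\mathcal V\subset\mathbb R^m$ that contain $0$ and have diameter at most one, and over measurable $g:[0,\infty)\to\mathcal V$. Both $\rho$ and $E$ are Lipschitz in the $L^1$ norm, with constant $\|F\|$.

**Lemma 2.** *Under Assumptions 1 and 2, there is a constant $C_0$ with the following property. Let $Q_i(s)$ be real, stable, strictly proper $(q+p_i)\times q$ transfer matrices, and let $T_i$ be the impulse response of $\Phi_{i,0}Q_i$. Suppose $\varepsilon>\rho(T_i)+C_0\|E(T_i)\|$ for all $i$. Then one output feedback law of order at most $\sum_i\deg Q_i+C$ achieves robust $\varepsilon$-containment for all dwell times.*

**Proof:** Connect (7) to (8) by $\mathrm{col}(\hat y_i,\hat u_i)=(Q_i+Q_i')z_i$, where
$$Q_i'(s)=\mathrm{col}\big(E(T_i)(sI-S+F^TF)^{-1}F^T,\ 0\big).$$
The matrix $S-F^TF$ is Hurwitz, so the closed loop is a cascade of stable systems. Let $T_{i,w}$ be the impulse response from $z_i$ to $y_i$. Then
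$$\limsup_{w\to0}\|T_{i,w}-T_i\|_1\le C\|E(T_i)\|,$$
with $C$ independent of $Q_i$. Take $C_0=C\|F\|$, and choose $W$ so that $\|T_{i,w}\|_1$ is bounded and $\sup_{w\in W}\rho(T_{i,w})<\varepsilon$.

We treat separately the three terms of
$$z_i=r_1+F(\hat v_i-v_1)+(z_i-F\hat v_i).$$

For the first term, (9) gives $E(T_i)e_j=f_j-[I\ \ 0]Q_i(\iota\nu_j)f_j$. Also $(\iota\nu_jI-S+F^TF)^{-1}F^Tf_j=e_j$. Hence $\Phi_{i,w}(Q_i+Q_i')$ fixes $f_j$ at $s=\iota\nu_j$, and the response to $r_1$ is $r_1(t)+o(1)$.

For the second term and $0\le\tau\le t$, we have $(\hat v_i-v_1)(t-\tau)=e^{-S\tau}g(\tau)$ with $g(\tau)\in\mathcal V_t=\mathrm{co}\{v_k(t)-v_1(t)\}$. Put $g=0$ for $\tau>t$. By (10), the response lies within $\rho(T_{i,w})\Delta$ of $F\mathcal V_t$.

By Lemma 1, the response to the third term is asymptotically at most $C\|T_{i,w}\|_1\mu^{-1/4}\Delta$. Since $r_1(t)+F\mathcal V_t$ is the hull in (5), a large $\mu$ completes the proof. ∎

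Our filters will be banks of lightly damped resonators, in the spirit of repetitive control [12].

**Lemma 3.** *Let Assumption 2 hold. Let $\Gamma(\tau)=\sum_{\omega\in\Omega}\Gamma_\omega e^{\iota\omega\tau}$ be a real $q\times q$ trigonometric polynomial with $\operatorname{im}\Gamma_\omega\subset\mathcal R_i(\iota\omega)$. For each $\delta>0$ there is a filter $Q_i$ as in Lemma 2, with $\deg Q_i\le q|\Omega|$, such that $\|T_i-\delta e^{-\delta\tau}\Gamma\|_1\to0$ as $\delta\to0$.*

**Proof:** Take
$$Q_i(s)=\sum_{\omega\in\Omega}\frac{\delta}{s+\delta-\iota\omega}\,\Phi_{i,0}(\iota\omega)^+\Gamma_\omega .$$
Its terms come in conjugate pairs, so it is real. For small $\delta$, the impulse response of $\delta\Phi_{i,0}(s)/(s+\delta-\iota\omega)$ is $\delta\Phi_{i,0}(\iota\omega-\delta)e^{(\iota\omega-\delta)\tau}$ plus a transient of $L^1$ norm $O(\delta)$. Replacing $\Phi_{i,0}(\iota\omega-\delta)$ by $\Phi_{i,0}(\iota\omega)$ costs a further $O(\delta)$. Finally, $\Phi_{i,0}(\iota\omega)\Phi_{i,0}(\iota\omega)^+\Gamma_\omega=\Gamma_\omega$ by (9). ∎

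We now turn to an arbitrary law (4). While the graph switches between $\mathcal G_1$ and $\mathcal G_2$ of Assumption 3, the closed loop is one time-invariant system driven by
$$r(t)=\sum_k\pi_{\sigma(t),k}\,r_k(t).$$
Fix $w=0$ and a follower $i$. Let $\hat T(s)$ be the transfer matrix from $r$ to $y_i$, and let $T(d\tau)$ be its impulse response, including any atom at $0$. Write $T[\chi]=\int T(d\tau)\chi(\tau)$, so that $T[e^{-\iota\omega\tau}]=\hat T(\iota\omega)$. For continuously differentiable $\chi:\mathbb R\to\mathbb C$, let
$$\|\chi\|_*=\sup_t|\chi(t)|+\sup_t\int_t^{t+1}|\chi'| .$$
Multiplication by a fixed $e^{\iota\omega\tau}$ is bounded in this norm.

The next lemma shows that containment forces the frequency response to be nearly periodic, with every element of $\Lambda$ as a period.

**Lemma 4.** *Let Assumption 3 hold, and let the law achieve robust $\varepsilon$-containment with $0\le\varepsilon\le1$. Then:*

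*(a) $\hat T(\iota\nu_j)f_j=f_j$, and $\operatorname{im}\hat T(s)\subset\mathcal R_i(s)$ for $\operatorname{Re}s\ge0$;*

*(b) $\|T[\chi]F\|\le C\|\chi\|_*$;*

*(c) for each $\lambda\in\Lambda$, $\ \|T[(1-e^{-\iota\lambda\tau})\chi]F\|\le C_\lambda\,\varepsilon\|\chi\|_*$.*

**Proof:** The first part of (a) is (5) for coinciding leaders. The second holds because the stable closed loop has an exponential steady state for each input $e^{st}r_0$, and this steady state satisfies (1).

Put $\mathcal L(\chi)=\int T(d\tau)\chi(\tau)Fe^{-S\tau}$. By (a), $\mathcal L(1)=F$.

*Step 1: switching patterns.* Call $U\subset\mathbb R$ admissible if it is a finite union of bounded intervals $(s,s']$ whose lengths and gaps are at least $\tau_0$. The group $e^{St}$ is recurrent, so there are times $t_n$ with $t_{n+1}-t_n\to\infty$ and $e^{St_n}\to I$. Use $\mathcal G_1$ on the sets $t_n-U$ and $\mathcal G_2$ elsewhere. After finitely many $t_n$ are discarded, this signal has dwell time $\tau_0$.

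Choose $k$ with $\pi_{1k}\ne\pi_{2k}$. Start leader $k$ at $v$ and all other states at zero. By dominated convergence and (5) at the times $t_n$,
$$\operatorname{dist}\big(\pi_{2k}Fv+(\pi_{1k}-\pi_{2k})\mathcal L(1_U)v,\ \mathrm{co}\{0,Fv\}\big)\le\varepsilon|v| . \tag{11}$$
Thus $R=\mathcal L(1_U)$ satisfies $\|R\|\le C$ and $\operatorname{dist}(Rv,\mathbb RFv)\le C\varepsilon|v|$ for all real $v$.

In particular, $R=O(\varepsilon)$ on $\ker F$. Choose vectors $g_l$ such that the $Fg_l$ form a basis of $\operatorname{im}F$, and write $Rg_l=\theta_lFg_l+O(\varepsilon)$. Testing with $v=g_1+g_l$ gives $\theta_l=\theta_1+O(\varepsilon)$. Therefore $\operatorname{dist}(R,\mathbb RF)\le C\varepsilon$.

*Step 2: smooth test functions.* Let $\varphi$ be a real linear functional with $|\varphi(\mathcal L(1_U))|\le\beta$ for all admissible $U$. For $n\in\mathbb Z$, put
$$I_n=[(n-1)\tau_0,(n+1)\tau_0],\qquad \beta_n=\sup_{s\in I_n}\big|\varphi(\mathcal L(1_{(s,(n+2)\tau_0]}))\big| .$$
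Choose one such interval $(s,(n+2)\tau_0]$ for each of finitely many $n$ in one residue class modulo $4$. Their union is admissible. Grouping the intervals by residue and by the sign of their value gives $\sum_n\beta_n\le8\beta$.

Let $\chi$ be real. A smooth partition of unity made of translates gives $\chi=\sum_n\chi_n$, with $\chi_n$ supported in $I_n$ and $\int|\chi_n'|\le C\|\chi\|_*$. Since
$$\chi_n=\int_{I_n}\chi_n'(s)\,1_{(s,(n+2)\tau_0]}\,ds,$$
we obtain $|\varphi(\mathcal L(\chi))|\le C\beta\|\chi\|_*$.

If $\|\varphi\|=1$, Step 1 allows $\beta=C$. If also $\varphi(F)=0$, it allows $\beta=C\varepsilon$. By duality, and by treating real and imaginary parts separately,
$$\|\mathcal L(\chi)\|\le C\|\chi\|_*,\qquad \|\mathcal L(\chi)-\theta(\chi)F\|\le C\varepsilon\|\chi\|_* . \tag{12}$$
Here $\theta(\chi)F$ is the orthogonal projection of $\mathcal L(\chi)$ onto $\mathbb CF$, so $\theta$ is linear.

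*Step 3: circuits.* We have $\mathcal L(e^{\iota\nu_j\tau}\chi)e_j=T[\chi]f_j$. Hence (12) gives (b), and also
$$T[\chi]f_j=\theta(e^{\iota\nu_j\tau}\chi)f_j+O(\varepsilon\|\chi\|_*). \tag{13}$$
Let $\sum_{j\in J}c_jf_j=0$ be a circuit relation, so that every $c_j\neq0$. For $l\in J$, (13) yields
$$\sum_{j\in J\setminus\{l\}}c_j\,\theta\big((e^{\iota\nu_j\tau}-e^{\iota\nu_l\tau})\chi\big)f_j=O(\varepsilon\|\chi\|_*).$$
These $f_j$ are independent, so each coefficient is $O(\varepsilon\|\chi\|_*)$. Replacing $\chi$ by $e^{-\iota\nu_j\tau}\chi$ gives
$$\theta\big((1-e^{-\iota\lambda\tau})\chi\big)=O(\varepsilon\|\chi\|_*)$$
for $\lambda=\nu_j-\nu_l$. The identity
$$1-e^{-\iota(\lambda+\lambda')\tau}=(1-e^{-\iota\lambda\tau})+e^{-\iota\lambda\tau}(1-e^{-\iota\lambda'\tau})$$
extends this estimate to each $\lambda\in\Lambda$. Substituting it into (13) proves (c). ∎

We can now characterize solvability.

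**Theorem 1.** *Let Assumptions 1–3 hold and fix any $\tau_0>0$. Robust $\varepsilon$-containment by a law (4) is possible for every $\varepsilon>0$ if and only if (6) holds. In that case*
$$n^*(\varepsilon)\le C\varepsilon^{-d}\qquad(0<\varepsilon\le1).$$
*This bound is attained by an output feedback law that works for all dwell times and does not require Assumption 3.*

**Proof:** *Necessity.* Apply Lemma 4(c) with $\chi=e^{-\iota\nu_j\tau}$. Together with (a), it gives
$$\operatorname{dist}\big(f_j,\mathcal R_i(\iota(\nu_j+\lambda))\big)\le\big|f_j-\hat T(\iota(\nu_j+\lambda))f_j\big|\le C_\lambda\varepsilon .$$
The constant is independent of the law. Letting $\varepsilon\to0$ proves (6).

*Sufficiency.* The Fejér–Korovkin kernel $J_n$ is an even, nonnegative trigonometric polynomial of degree $n$, with mean one and first Fourier coefficient $\cos\frac{\pi}{n+2}$ [13]. Put
$$\phi(\tau)=\prod_{l=1}^dJ_n(\lambda_l\tau),\qquad \Gamma(\tau)=\phi(\tau)Fe^{S\tau}F^+ .$$
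Since $Fe^{S\tau}=\sum_je^{\iota\nu_j\tau}f_je_j^*$, the polynomial $\Gamma$ has at most $m(2n+1)^d$ frequencies. The columns of $\Gamma_\omega$ are combinations of those $f_j$ with $\omega\in\nu_j+\Lambda$. By (6), Lemma 3 applies to every follower.

The complex kernel of $F$ is spanned by the vectors $\sum_{j\in J}c_je_j$ that come from circuit relations. For such a vector and any $j_0\in J$,
$$Fe^{S\tau}\sum_{j\in J}c_je_j=\sum_{j\in J}c_j\big(e^{\iota\nu_j\tau}-e^{\iota\nu_{j_0}\tau}\big)f_j .$$
Each $\nu_j-\nu_{j_0}$ is a fixed integer combination of the $\lambda_l$. Hence $\|Fe^{S\tau}(I-F^+F)\|\le C\sum_l|e^{\iota\lambda_l\tau}-1|$, and so
$$\|\Gamma(\tau)Fe^{-S\tau}-\phi(\tau)F\|\le C\phi(\tau)\sum_l|e^{\iota\lambda_l\tau}-1| . \tag{14}$$

As $\delta\to0$, the integral of a trigonometric polynomial against $\delta e^{-\delta\tau}$ tends to its constant term. The $\lambda_l$ are rationally independent, so
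$$\int_0^\infty\delta e^{-\delta\tau}\phi\,d\tau\to1,\qquad \int_0^\infty\delta e^{-\delta\tau}\phi\,|e^{\iota\lambda_l\tau}-1|^2d\tau\to2-2\cos\frac{\pi}{n+2}\le\frac{\pi^2}{n^2}. \tag{15}$$
An average of a $\mathcal V$-valued function with a nonnegative weight lies in $\mathcal V$. Thus (14), (15), the Cauchy–Schwarz inequality and Lemma 3 give $\rho(T_i)+\|E(T_i)\|\le C/n$ for small $\delta$. Take $n$ to be a sufficiently large multiple of $\lceil1/\varepsilon\rceil$ and apply Lemma 2. ∎

**Remark 3.** If $d\ge1$, the value $\varepsilon=0$ is unattainable under Assumption 3. Indeed, Lemma 4 would apply at every $w\in W$. The rational function $\hat T(\iota\omega)F$ would be periodic, hence constant, hence equal to $F$ by (a). The feedthrough from $r=Fv$ to each $y_i$ would then be independent of $w$. By (4), so would the feedthrough $U_iv$ to $u_i$. But $D_i(w)U_i=F$ cannot hold on an open set of $w$ when $F\neq0$.

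**Remark 4.** Condition (6) is the price of transmitting only outputs, which costs nothing in solvability for one leader [1]. Suppose instead that the leaders transmit $v_k$, as in [2, 3]. Use (7) with $F$ replaced by $I$, and the filter $\mathrm{col}(F,0)\,\delta((s+\delta)I-S)^{-1}$. By (9), this filter gives exact tracking of coinciding leaders. As in Lemma 3, the closed-loop kernel is within $O(\delta)$ of $\delta e^{-\delta\tau}Fe^{S\tau}$. The proof of Lemma 2 then gives every $\varepsilon>0$ with bounded order, under Assumptions 1 and 2 alone.

It remains to show that the order in Theorem 1 can be necessary. Applying Lemma 4(c) to one frequency at a time is too wasteful, because $\|e^{-\iota\omega\tau}\|_*$ grows with $|\omega|$. We average over frequencies instead, using a splitting familiar from the strong summability of Fourier series [14].

**Lemma 5.** *In the setting of Lemma 4, fix $\ell\in\mathbb C^q$ and $j$, and put $h(s)=\ell^*\hat T(s)f_j$. Let $n$ be a power of two and $Z_n=\{0,\dots,n-1\}^d$. For every real $\omega$,*
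$$n^{-d}\sum_{\kappa\in Z_n}\big|h(\iota(\omega+\kappa\cdot\boldsymbol\lambda))-h(\iota\omega)\big|\le C\varepsilon n(1+|\omega|).$$

**Proof:** We start with one coordinate. Let $g_k=h(\iota(\omega'+k\lambda_l))$ for $0\le k<n$, and let $g_{\rm av}$ be their mean. Choose numbers $u_k$ of modulus one with $u_k(g_k-g_{\rm av})=|g_k-g_{\rm av}|$, and put $s_k=(u_k-u_{\rm av})/n$. Then
$$\frac1n\sum_k|g_k-g_{\rm av}|=\sum_ks_kg_k,\qquad |s_k|\le\frac2n,\qquad \sum_ks_k=0 .$$
We may therefore write $\sum_ks_ke^{-\iota kx}=(1-e^{-\iota x})Y(x)$. The trigonometric polynomial $Y$ has the partial sums of the $s_k$ as coefficients, so $|Y|\le2n$.

The integral of $|Y|$ over $|x|\le1/n$ is at most $4$. On $1/n\le|x|\le\pi$, the function $\sum_ks_ke^{-\iota kx}$ has $L^2$ norm $O(n^{-1/2})$, and $(1-e^{-\iota x})^{-1}$ has $L^2$ norm $O(n^{1/2})$. Hence $\|Y\|_1\le C$ over one period. Bernstein's inequality for degree at most $n$ gives $\|Y'\|_1\le n\|Y\|_1\le Cn$ [14].

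Thus $\chi(\tau)=e^{-\iota\omega'\tau}Y(\lambda_l\tau)$ has $\|\chi\|_*\le C(n+|\omega'|)$. By Lemma 4(c),
$$\frac1n\sum_k|g_k-g_{\rm av}|=\ell^*T[(1-e^{-\iota\lambda_l\tau})\chi]f_j\le C\varepsilon(n+|\omega'|).$$

Now let $g(\kappa)=h(\iota(\omega+\kappa\cdot\boldsymbol\lambda))$. Let $\mathbb E_l$ average over the $l$-th coordinate of $Z_n$, and let $g^{(n)}$ be the mean of $g$ over $Z_n$. We have
$$g-g^{(n)}=\sum_{l=1}^d\mathbb E_1\cdots\mathbb E_{l-1}(g-\mathbb E_lg).$$
Apply the one-coordinate bound on each line of $Z_n$, where $|\omega'|\le|\omega|+Cn$. The mean of $|g-g^{(n)}|$ over $Z_n$ is then at most $C\varepsilon n(1+|\omega|)$.

Since $Z_{n/2}\subset Z_n$, the difference $|g^{(n/2)}-g^{(n)}|$ is at most $2^d$ times this bound. Summing over $n,n/2,\dots,2$ and using $g^{(1)}=h(\iota\omega)$ completes the proof. ∎

Say that $\Lambda$ has *type* $a\in[0,1)$ if there is $\gamma>0$ with
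$$|\kappa\cdot\boldsymbol\lambda|\ge\gamma|\kappa|_\infty^{\,1-d-a}\qquad\text{for all }\kappa\in\mathbb Z^d\setminus\{0\}. \tag{16}$$
Type $0$ is the badly approximable case. It is automatic when $d=1$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $d\ge1$, and fix any $\tau_0>0$.*

*(i) If (3) holds for all $i$ and all $s$ with $\operatorname{Re}s\ge0$, then $n^*(\varepsilon)$ is bounded on $\varepsilon>0$.*

*(ii) Suppose $\operatorname{im}F\not\subset\mathcal R_i(s_0)$ for some $i$ and some $s_0$ with $\operatorname{Re}s_0\ge0$. Then $n^*(\varepsilon)\ge c/\varepsilon$ for small $\varepsilon$. If $\Lambda$ has type $a$, then*
$$n^*(\varepsilon)\ge c\,\varepsilon^{-d(1-a)}$$
*for small $\varepsilon$. In particular, if (6) holds and $\Lambda$ has type $0$, then $n^*(\varepsilon)=\Theta(\varepsilon^{-d})$.*

When $F$ has full row rank, cases (i) and (ii) are exhaustive.

**Proof:** (i) By (9), $\Phi_{i,0}$ has full row rank at every point of the closed right half-plane. Its Smith–McMillan form gives a real rational right inverse $\Psi_i$ with no finite poles there. Fix $l\ge1$ such that $Q_i=\Psi_i/(\delta s+1)^l$ is strictly proper. The degree of $Q_i$ is bounded independently of $\delta$. The kernel $T_i$ is $I_q$ times a probability density of mean $l\delta$, so $\rho(T_i)+\|E(T_i)\|=O(\delta)$. Lemma 2 proves the claim.

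(ii) Choose $j$ and $\ell$ with $\ell^*\mathcal R_i(s_0)=0$ and $\ell^*f_j=1$. Take any law achieving robust $\varepsilon$-containment, and let $h(s)=\ell^*\hat T(s)f_j$. Lemma 4 gives
$$h(\iota\nu_j)=1,\qquad h(s_0)=0,\qquad |h(\iota\omega)|\le C(1+|\omega|).$$
We show that $|h(\iota\omega)-1|$ crosses a fixed level many times.

*Step 1: a bounded frequency where $h$ is far from one.* Put $c_0=|s_0+1|^{-2}$. The maximum principle for $(h(s)-1)/(s+1)^2$ on the right half-plane gives a real $\omega_0$ with
$$|h(\iota\omega_0)-1|\ge c_0(1+\omega_0^2).$$
The growth bound on $h$ then forces $|\omega_0|\le C$.

*Step 2: aligning the two frequencies.* For all large $n$, there is $\kappa^*\in\mathbb Z^d$ with
$$|\kappa^*|_\infty\le n/2,\qquad |\omega_0+\kappa^*\cdot\boldsymbol\lambda-\nu_j|\le Cn^{(1-d)/(1+a)} . \tag{17}$$
This follows from a classical transference argument [15], which we include. For $X\ge1$, consider the symmetric convex body
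$$\mathcal K=\{x\in\mathbb R^d:\ |x|_\infty\le X,\ |x\cdot\boldsymbol\lambda|\le\tfrac12\gamma X^{1-d-a}\}.$$
It has volume at least $cX^{-a}$. By (16) it contains no nonzero integer point, so its successive minima are at least one. Minkowski's second theorem says that their product is at most $2^d/\operatorname{vol}\mathcal K$. Hence $CX^a\mathcal K$ contains $d$ independent integer vectors.

Rounding coordinates with respect to these vectors shows that every point of $\mathbb R^d$ differs from an integer point by an element of $CX^a\mathcal K$. Apply this to the bounded point $((\nu_j-\omega_0)/\lambda_1,0,\dots,0)$, with $X=(cn)^{1/(1+a)}$ and $c$ small. This gives (17).

*Step 3: counting crossings.* Let $\omega\in\{\nu_j,\omega_0\}$. By Lemma 5 and Markov's inequality, the inequality
$$|h(\iota(\omega+\kappa\cdot\boldsymbol\lambda))-h(\iota\omega)|<c_0/2$$
fails for at most $C'\varepsilon n^{d+1}$ points $\kappa\in Z_n$, for some constant $C'$. Let $n$ be the largest power of two with $C'\varepsilon n\le2^{-d-2}$. Then $n\ge c/\varepsilon$.

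At least $(n/2)^d$ points $\kappa$ have both $\kappa$ and $\kappa+\kappa^*$ in $Z_n$. After the two exceptional sets are removed, at least $2^{-d-1}n^d$ of them satisfy
$$|h(\iota(\nu_j+\kappa\cdot\boldsymbol\lambda))-1|<\frac{c_0}2<|h(\iota(\omega_0+(\kappa+\kappa^*)\cdot\boldsymbol\lambda))-1| .$$
For each such $\kappa$, (17) shows that the equation $|h(\iota\omega)-1|=c_0/2$ has a solution within $Cn^{(1-d)/(1+a)}$ of $\nu_j+\kappa\cdot\boldsymbol\lambda$.

By (16), the points $\nu_j+\kappa\cdot\boldsymbol\lambda$ are at least $\gamma n^{1-d-a}$ apart. One solution can therefore serve at most
$$1+Cn^{d-1+a-(d-1)/(1+a)}\le Cn^{ad}$$
values of $\kappa$. So the equation has at least $cn^{d(1-a)}$ distinct real solutions.

Let $n_{\rm cl}$ be the dimension of the closed loop. Squaring the equation and clearing denominators gives a real polynomial in $\omega$ of degree at most $2n_{\rm cl}$. This polynomial is nonzero because $h(\iota\nu_j)=1$. Hence $n_{\rm cl}\ge c\varepsilon^{-d(1-a)}$. The order of the law is $n_{\rm cl}-\sum_in_i$, which gives the stated bound for small $\varepsilon$.

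The argument used only that the $\lambda_l$ belong to $\Lambda$ and satisfy (16). Running it with $\lambda_1$ alone gives $c/\varepsilon$ without any arithmetic assumption. The last claim follows from Theorem 1. ∎

**Remark 5.** The lower bounds use only that the closed loop is a stable linear time-invariant system driven by $r$. They therefore also hold for a centralized linear time-invariant controller that measures $r$ and all follower states. They do not cover nonlinear laws, or laws that use the leaders' identities or the switching instants. In the upper bounds, the gains and the neighborhood $W$ may depend on $\varepsilon$.

## 4 Examples

Throughout this section the graphs satisfy Assumptions 1 and 3.

**The agents of [1].** Up to the sign of the output, the leader simulated in [1] has
$$S=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad F=[\,1\ \ 0\,], \tag{18}$$
so $\Lambda=2\mathbb Z$. The three nominal followers there have transfer functions
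$$\frac{s}{s-1},\qquad \frac1{s^2+1},\qquad \frac{s^3+s-3}{s^3-s^2+s-3}.$$
None vanishes at an odd multiple of $\iota$, so (6) holds. The first has a zero at the origin, and the third has a positive real zero. Hence $n^*(\varepsilon)=\Theta(1/\varepsilon)$ for every dwell time.

**Several sinusoids.** Take scalar leaders with frequencies $\pm\omega_1,\dots,\pm\omega_d$ and followers $(s-1)/(s+1)^2$. Condition (6) holds because there are no imaginary zeros.

If $\omega_l=2^{(l-1)/d}$, then $\kappa\cdot\omega$ is a nonzero algebraic integer for $\kappa\ne0$. Its field norm has modulus at least one, and its other $d-1$ embeddings are $O(|\kappa|_\infty)$. So $\Lambda$ has type $0$, and $n^*(\varepsilon)=\Theta(\varepsilon^{-d})$. For almost every frequency vector, the Borel–Cantelli lemma gives (16) for every $a>0$, and then $n^*(\varepsilon)=\varepsilon^{-d+o(1)}$.

**A zero at the third harmonic.** The stable follower $(s^2+9)/(s+1)^3$ meets all the requirements of [1] for the leader (18), but it violates (6). Its best accuracy can be computed.

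**Proposition 1.** *Let the leaders be (18), let every follower have nominal transfer function $(s^2+9)/(s+1)^3$, and let $\pi_1,\pi_2$ be distinct coordinate vectors. The infimum of those $\varepsilon$ for which one law (4) achieves robust $\varepsilon$-containment for all dwell times is $1/4$.*

**Proof:** Apply (11) with $v=\mathrm{col}(0,1)\in\ker F$. Since all dwell times are allowed, $|T[1_U\sin\tau]|\le\varepsilon$ for every finite union $U$ of bounded intervals. The function $\chi=(1+\sin2\tau)/2$ is an average of the indicators of its superlevel sets. By truncation and dominated convergence, $|T[\chi\sin\tau]|\le\varepsilon$. On the other hand,
$$\chi\sin\tau=\tfrac12\sin\tau+\tfrac14\cos\tau-\tfrac14\cos3\tau .$$
Since $\hat T(\iota)=1$ and $\hat T(3\iota)=0$, we get $T[\chi\sin\tau]=1/4$. Thus $\varepsilon\ge1/4$.

For the converse, take $\Gamma(\tau)=J_n(2\tau)\cos\tau$ from the proof of Theorem 1 and set
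$$\tilde\Gamma(\tau)=\tfrac12\Gamma(\tau)+\tfrac1{2\sqrt2}\big(\Gamma(\tau-\tfrac\pi4)+\Gamma(\tau+\tfrac\pi4)\big).$$
This multiplies the coefficient at $\omega$ by $\frac12+\frac1{\sqrt2}\cos\frac{\pi\omega}4$, which vanishes at $\omega=\pm3$. So Lemma 3 applies to $\tilde\Gamma$.

The limits in (15) are unchanged by shifting the trigonometric factors, and $Fe^{\mp S\pi/4}=(F\mp FS)/\sqrt2$. By (14), for small $\delta$ the integral defining $\rho(T_i)$ therefore equals
$$F\big(\tfrac12g_0+\tfrac14g_++\tfrac14g_-\big)+\tfrac14FS(g_--g_+)+O(1/n),$$
where $g_0,g_\pm\in\mathcal V$ are weighted averages of $g$. Hence $\rho(T_i)\le\frac14+O(1/n)$. Taking $g$ constant gives $E(T_i)=O(1/n)$. Lemma 2 now yields every $\varepsilon>1/4$. ∎

## 5 Conclusions

For neutrally stable leaders and linear time-invariant laws, a handover between leaders changes both the solvability condition and the controller order of [1]. The transmission zero condition extends to combination frequencies. A blocking zero elsewhere in the closed right half-plane makes the least order grow like $\varepsilon^{-d}$ for badly approximable frequencies. A longer dwell time removes neither effect, and the design of [1] with one added filter attains this order. Unbounded leaders and nonlinear or time-varying laws are not treated here.

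## References

[1] Y. Tang, Robust consensus tracking of heterogeneous multi-agent systems under switching topologies, arXiv:1508.03124, 2015.

[2] Y. Su and J. Huang, Cooperative output regulation of linear multi-agent systems, *IEEE Trans. Automatic Control* 57, 2012.

[3] Y. Su and J. Huang, Cooperative output regulation with application to multi-agent consensus under switching network, *IEEE Trans. Systems, Man, and Cybernetics, Part B* 42, 2012.

[4] Y. Chen, T. Liu and J. Huang, Leader-following consensus over jointly connected switching networks is achievable for exponentially unstable linear systems, arXiv:2602.07975, 2026.

[5] H. Haghshenas, M. A. Badamchizadeh and M. Baradarannia, Containment control of heterogeneous linear multi-agent systems, *Automatica* 54, 2015.

[6] S. Zuo, Y. Song, F. L. Lewis and A. Davoudi, Output containment control of linear heterogeneous multi-agent systems using internal model principle, *IEEE Trans. Cybernetics* 47, 2017.

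[7] Y. Gao, J. Jiao, Z. Li and S. Hirche, H2 suboptimal containment control of homogeneous and heterogeneous multi-agent systems, arXiv:2311.11337, 2023.

[8] G. Notarstefano, M. Egerstedt and M. Haque, Containment in leader–follower networks with switching communication topologies, *Automatica* 47, 2011.

[9] Y. Cao, W. Ren and M. Egerstedt, Distributed containment control with multiple stationary or dynamic leaders in fixed and switching directed networks, *Automatica* 48, 1586–1597, 2012.

[10] M. Nematollahi, K. Khorasani and N. Meskin, Resilient output containment under undisclosed leader dynamics and actuator attacks, arXiv:2606.27257, 2026.

[11] J. Huang, *Nonlinear Output Regulation: Theory and Applications*, SIAM, 2004.

[12] S. Hara, Y. Yamamoto, T. Omata and M. Nakano, Repetitive control system: a new type servo system for periodic exogenous signals, *IEEE Trans. Automatic Control* 33, 1988.

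[13] P. P. Korovkin, *Linear Operators and Approximation Theory*, Hindustan Publishing, 1960.

[14] A. Zygmund, *Trigonometric Series*, 2nd ed., Cambridge University Press, 1959.

[15] J. W. S. Cassels, *An Introduction to Diophantine Approximation*, Cambridge University Press, 1957.
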